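# Revisiting Mixed Random Weight Perturbation: The Best-Case Smoothness Gain Has a Phase Transition at λ = 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed random weight perturbation (m-RWP) trains on a combination of the original loss and its Gaussian smoothing, with weight $\lambda$ on the latter. Li et al. (2024) support it by comparing upper bounds on the smoothness of m-RWP and of plain random weight perturbation (RWP). That comparison certifies a factor of at most $4/3$. We determine the largest true factor over all Lipschitz, smooth, possibly nonconvex losses on $\mathbb R^d$, for isotropic perturbations, fixed $\lambda$, a fixed ratio of the two variances, and $d\to\infty$. The factor tends to $1/(1-2\lambda)$ for $\lambda<1/2$. It has order $\sqrt d$ at the default value $\lambda=1/2$, and order
$$d^{-1/2}\Big(1+\pi^{-2}\log^2\tfrac{\lambda}{1-\lambda}\Big)^{d/4}$$
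for $\lambda>1/2$. For the mean-square smoothness of the one-sample gradient, the threshold is the same, and the factor has order $d^{1/4}$ for every $\lambda\in[1/2,1)$. For these $\lambda$ we also find the variance, including its leading constant, at which RWP becomes as smooth as the mixed objective on every loss. The lower bounds come from explicitly constructed losses.

## 1 Introduction

Perturbing the weights during training is a common way to steer neural networks toward flat minima. Sharpness-aware minimization chooses the perturbation adversarially (Foret et al., 2021). RWP draws it from a Gaussian, and so runs stochastic gradient descent on a smoothed loss (Bisla et al., 2022). A larger variance gives a smoother objective but a weaker convergence guarantee for the original loss.

Li et al. (2024) address this trade-off with m-RWP, which gives weight $\lambda$ to a perturbed gradient and weight $1-\lambda$ to an unperturbed one. Their Lemma 1 shows that, in a certain range of parameters, m-RWP has a smaller smoothness bound than RWP when the limiting terms of their convergence bounds agree. Their default is $\lambda=1/2$.

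Comparing two upper bounds leaves open how the two objectives compare on the same loss. One might expect only a constant gain, because the mixed objective keeps a fraction $1-\lambda$ of the original loss. For convex losses this is correct. For nonconvex losses in high dimension, the curvature of the smoothed term can cancel that of the original term at all points simultaneously. We determine how complete this cancellation can be.

Our contributions, all for isotropic Gaussian perturbations and large $d$, are the following.

- We find the order of the best-case smoothness gain of the mixed objective for every fixed $\lambda$ and variance ratio. It is bounded below $\lambda=1/2$, polynomial at $1/2$, and exponential above it (Theorem 1).
- We show that the threshold survives sampling. For $\lambda\ge1/2$ and $n\le\sqrt d$ perturbations per step, the best-case gain in mean-square smoothness has order $d^{1/4}\sqrt n$ (Theorem 2).
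- For $\lambda\ge1/2$, we find a sharp threshold for the variance that RWP needs to match the mixed objective on every loss (Theorem 3).
- We construct a smooth loss whose mixed objective at $\lambda=1/2$ is strongly convex, while its RWP objective has $\Omega(\sqrt d)$ poor local minima at every variance up to $\sqrt d$ times that of m-RWP (Theorem 4).

## 2 Related Work

**Random Weight Perturbation.** The smoothness of Gaussian convolutions was quantified by Duchi et al. (2012). Bisla et al. (2022) combined such bounds with the stability analysis of Hardt et al. (2016). The mixed objective also appears in Wang and Mao (2022), and Ahn et al. (2024) combine clean and perturbed gradients to reduce the Hessian trace. The closest results to ours are Theorem 3 and Lemma 1 of Li et al. (2024). They bound the two terms of the objective separately and therefore do not detect cancellation.

**Partial Deconvolution.** The same mixing operator describes density estimation when a fraction $\lambda$ of the observations is noisy (Hesse, 1995). Lepski and Willer (2017) note that its Fourier multiplier has modulus at least $1-2\lambda$ for any noise law, and at least $1-\lambda$ for Gaussian noise. The latter bound rules out a transition in $L^2$. Smoothness is a supremum norm, and behaves differently. Our upper bound for $\lambda<1/2$ is the elementary analogue of the former bound. A transition at $1/2$ for a different inverse problem, lossy population recovery, was found by Polyanskiy et al. (2017).

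**Heat Semigroups.** Diffusion semigroups can have very different spectra in different $L^p$ spaces (Davies and Simon, 1986). Dimension-dependent estimates for the heat semigroup appear, for example, in Hytönen and Naor (2016). We use two classical tools: Gaussian wave packets as approximate eigenfunctions (see Davies, 1999), and contour representations of alternating series (Lindelöf, 1905). We are not aware of earlier work that determines the rates in Theorems 1–3.

## 3 Preliminary

For a differentiable function $f$, let $\alpha(f)$ and $\beta(f)$ be the least Lipschitz constants of $f$ and $\nabla f$ in the Euclidean norm.

**Assumption 1 (Lipschitz continuity and smoothness).** The loss $L:\mathbb R^d\to\mathbb R$ has $\alpha=\alpha(L)<\infty$ and $\beta=\beta(L)<\infty$.

Let $Z\sim\mathcal N(0,I_d)$, $\sigma>0$ and $0<\lambda<1$. The RWP and m-RWP objectives are
$$L^{\rm Bayes}_\tau(w)=\mathbb E\,L(w+\tau Z),\qquad L^{\rm m}=(1-\lambda)L+\lambda L^{\rm Bayes}_\sigma .$$
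Theorem 1 of Bisla et al. (2022) and Theorem 3 of Li et al. (2024) give, respectively,
$$\beta(L^{\rm Bayes}_\tau)\le\min\Big\{\frac\alpha\tau,\beta\Big\},\qquad \beta(L^{\rm m})\le\min\Big\{\frac{\lambda\alpha}\sigma+(1-\lambda)\beta,\ \beta\Big\}.\tag{1}$$

The convergence bounds of Li et al. have limiting terms $2\beta^2\tau^2d$ for RWP and $2\beta^2\lambda^2\sigma^2d$ for m-RWP. These agree when $\tau=\lambda\sigma$. For this choice, their Lemma 1 shows that the second bound in (1) is smaller than the first if
$$\alpha<\beta\tau<(1+\lambda)\alpha.\tag{2}$$
Under (2), the ratio of the two bounds is at most $1/(\lambda^2+1-\lambda)\le4/3$.

**Sampled gradients.** With $n$ independent perturbations, m-RWP steps along
$$g(w)=(1-\lambda)\nabla L(w)+\frac\lambda n\sum_{j=1}^n\nabla L(w+\sigma Z_j).$$
Li et al. use $n=1$. We consider full-batch gradients, so the perturbations are the only randomness. The mean-square smoothness of $g$ is
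$$\beta_n(L)=\sup_{w\ne w'}\frac{(\mathbb E\|g(w)-g(w')\|^2)^{1/2}}{\|w-w'\|},\qquad \beta_\infty(L)=\beta(L^{\rm m}),$$
where the same perturbations are used at $w$ and $w'$. A step of size $\gamma$ expands the root-mean-square distance between two runs with shared perturbations by a factor of at most $1+\gamma\beta_n(L)$.

## 4 Mixed Perturbation vs. Plain Perturbation

**The gain of mixing.** For $s\ge0$ and $n\in\{1,2,\dots,\infty\}$, let $A_{d,n}(\lambda,s)$ be the least constant such that
$$\beta\big(L^{\rm Bayes}_{\sigma\sqrt s}\big)\le A_{d,n}(\lambda,s)\,\beta_n(L)$$
for every $L$ satisfying Assumption 1. By rescaling, it does not depend on $\sigma$.

The parameter $s$ is the ratio of the two variances. Taking $s=0$ compares m-RWP with the original loss, and $s=\lambda^2$ gives the comparison made by Li et al. Table 1 summarizes the results in terms of
$$\ell=\log\frac{\lambda}{1-\lambda},\qquad \rho=\Big(1+\frac{\ell^2}{\pi^2}\Big)^{1/4}.$$

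| | $\lambda<1/2$ | $\lambda=1/2$ | $\lambda>1/2$ |
|---|---|---|---|
| Gain, exact objective | $\to\frac1{1-2\lambda}$ | $\Theta(\sqrt d)$ | $\Theta(\rho^d/\sqrt d)$ |
| Gain, one sample | $\to\frac1{1-2\lambda}$ | $\Theta(d^{1/4})$ | $\Theta(d^{1/4})$ |
| Variance ratio at which the exact gain stops being unbounded | always bounded | $\sim\sqrt{\frac{d\log d}{2\pi^2}}$ | $\sim\frac{\log\rho}{\ell}\,d$ |

*Table 1: Best-case comparison for fixed $\lambda$ as $d\to\infty$. In the first two rows, $s$ is fixed.*

**Why one half.** The following heuristic motivates our examples. In high dimension, a perturbation increases $q=\|w\|^2/(d\sigma^2)$ by almost exactly one. On a radial loss $\phi(q)$, RWP therefore acts roughly as a shift, and mixing produces
$$(1-\lambda)\phi(q)+\lambda\phi(q+1).$$
This expression vanishes for $\phi(q)=e^{-\ell q}\cos\pi q$, which is bounded on $q\ge0$ exactly when $\lambda\ge1/2$. The size of the gain depends on how well one can compensate for the fluctuations of the shift.

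## 5 The Limits of Mixing

### 5.1 The Exact Objective

**Theorem 1 (Gain of the mixed objective).** *Fix $\lambda\in(0,1)$ and $s\ge0$. As $d\to\infty$, with implied constants depending only on $\lambda$ and $s$:*

1. *If $\lambda<1/2$, then $A_{d,\infty}(\lambda,s)\to1/(1-2\lambda)$, and this value is an upper bound for every $d$.*
2. *If $\lambda=1/2$, then $A_{d,\infty}(\lambda,s)=\Theta(\sqrt d)$.*
3. *If $\lambda>1/2$, then $A_{d,\infty}(\lambda,s)=\Theta(\rho^d/\sqrt d)$.*

The proof is in Appendix B. We add three remarks.

(1) At $s=0$, the theorem says that smoothness of $L^{\rm m}$ implies smoothness of $L$ with a dimension-free constant if and only if $\lambda<1/2$. From $\lambda=1/2$ on, the mixed objective can hide large curvature of the loss that is used at test time.

(2) Nonconvexity is necessary. For convex $L$ both Hessians are positive semidefinite, so $\beta(L^{\rm m})\ge(1-\lambda)\beta(L)$.

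(3) Mixing does not help on every loss. For $s>0$ and $L=\cos(\omega w_1)$, RWP is smoother than m-RWP by an unbounded factor as $\omega\to\infty$.

### 5.2 Sampled Gradients

Cancellation in expectation need not occur for an individual perturbation. The next theorem determines how much of it remains.

**Theorem 2 (Gain of the sampled gradient).** *Fix $\lambda\in(0,1)$ and $s\ge0$, and let $d\to\infty$.*

1. *If $\lambda<1/2$, then $A_{d,n}(\lambda,s)\to1/(1-2\lambda)$ uniformly in $n$.*
2. *If $\lambda\ge1/2$, then $A_{d,n}(\lambda,s)=\Theta(d^{1/4}\sqrt n)$ uniformly for $1\le n\le\sqrt d$.*
3. *If $\lambda=1/2$, then $A_{d,n}(\lambda,s)=\Theta(\sqrt d)$ uniformly for $n\ge\sqrt d$.*

The proof is in Appendix C. It gives the explicit bound
$$A_{d,n}(\lambda,s)\le\frac{4d^{1/4}\sqrt n}{1-\lambda}$$
for all $d$ and finite $n$. The exponential gain in Theorem 1 therefore requires exponentially many samples. With one sample, $\lambda=1/2$ is the smallest fixed coefficient with unbounded gain, and no larger fixed coefficient improves its order.

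### 5.3 Matching the Mixed Objective by Increasing the Variance

RWP can also be made smoother by raising its variance. Define
$$s_d^*=\sqrt{\frac{d\log d}{2\pi^2}}\quad\text{if }\lambda=\tfrac12,\qquad s_d^*=\frac{\log\rho}{\ell}\,d\quad\text{if }\lambda>\tfrac12 .$$

**Theorem 3 (Variance needed by RWP).** *Fix $\lambda\in[1/2,1)$ and $\eta\in(0,1)$. As $d\to\infty$,*
$$A_{d,\infty}\big(\lambda,(1-\eta)s_d^*\big)\to\infty,\qquad A_{d,\infty}\big(\lambda,(1+\eta)s_d^*\big)\to1 .$$

The proof is in Appendix D.

**The trade-off.** To be within a constant factor of the smoothness of $L^{\rm m}$ on every loss, RWP needs variance at least $(1-o(1))s_d^*\sigma^2$. The limiting term in its convergence bound is then about $s_d^*/\lambda^2$ times that of m-RWP. Conversely, a slightly larger variance makes RWP as smooth as $L^{\rm m}$ on every loss, up to a factor $1+o(1)$.

## 6 Examples

### 6.1 Loss Landscape

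The cancellation can also remove local minima. The next loss is smooth and has quadratic growth, so it is not globally Lipschitz.

**Theorem 4 (Convexification at the default coefficient).** *There are absolute constants $c,C>0$ with the following property. For $\lambda=1/2$, every $\sigma>0$ and all sufficiently large $d$, there is a loss $L$ with $\beta(L)<\infty$ and $\min L=0$ such that:*

1. *$L^{\rm m}$ is strongly convex. From every initial point, one-sample m-RWP with steps $\gamma_0/\sqrt t$, $\gamma_0>0$, satisfies $\limsup_t\mathbb E L(w_t)\le C/d$.*
2. *For every $0\le\tau^2\le\sigma^2\sqrt d$, the function $L^{\rm Bayes}_\tau$ has at least $c\sqrt d$ local minima with positive definite Hessian at which $L\ge c\sqrt d$.*

The proof is in Appendix E.

### 6.2 Role of the Hypotheses

**The range of parameters.** The definition of $A_{d,n}$ does not impose (2). When the least constants are required to satisfy (2), the gain at $\lambda=1/2$ becomes bounded, but an exponential gain remains for larger $\lambda$.

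**Proposition 1.** *Let $\tau=\lambda\sigma$, and consider losses whose least constants $\alpha,\beta$ satisfy (2). If $\lambda=1/2$, all such losses have $\beta(L^{\rm Bayes}_\tau)\le4\beta(L^{\rm m})$. For each fixed $\lambda\in[3/4,1)$ there is $c>0$ such that, for all large $d$, some such loss has $\beta(L^{\rm Bayes}_\tau)\ge e^{cd}\beta(L^{\rm m})>0$.*

**The perturbation law.** Randomizing the radius can remove the transition without changing the covariance.

**Proposition 2.** *In the definition of $L^{\rm m}$, replace $\sigma Z$ by $\sigma\sqrt E\,Z$, where $E$ is an independent exponential variable of mean one. Then, for every $d$, every $\lambda\in(0,1)$ and every $L$ satisfying Assumption 1,*
$$\beta(L)\le\frac{1+\lambda}{1-\lambda}\,\beta(L^{\rm m}).$$

Both propositions are proved in Appendix F.

## 7 Conclusion

For isotropic Gaussian perturbations and a fixed variance ratio, the best-case smoothness gain of m-RWP is unbounded in the dimension exactly when $\lambda\ge1/2$. We determined its order for the exact objective and for the one-sample gradient, and the variance that RWP needs to match the exact objective. These results concern smoothness and optimization on constructed losses. We make no claim about test error, about filter-wise or adaptive perturbations, or about how much cancellation occurs in trained networks.

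## Appendix A: Auxiliary Lemmas

We rescale so that $\sigma=1$. Let $G_t$ be convolution with the density $p_t$ of $\mathcal N(0,tI)$, with $G_0=I$, and put
$$\mathcal M=(1-\lambda)I+\lambda G_1,\qquad r=e^\ell=\frac\lambda{1-\lambda}.$$
The constants $c,C>0$ depend only on $\lambda$ and may change between occurrences. Constants in $O(\cdot)$ may also depend on parameters held fixed in the theorem being proved. In asymptotic estimates, $d$ is sufficiently large.

The functional $\beta(\cdot)$ is a translation-invariant seminorm. Convolution with a kernel therefore increases it by at most the $L^1$ norm of the kernel.

Call a function *regular* if all its derivatives of positive order exist and are bounded. It suffices to prove upper bounds on $A_{d,n}$ for regular $L$. Indeed, $G_tL$ is regular for $t>0$, Minkowski's inequality gives $\beta_n(G_tL)\le\beta_n(L)$, and $\beta(G_{s+t}L)\to\beta(G_sL)$ as $t\downarrow0$.

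For regular $L$,
$$\beta_n(L)^2=\sup_{w,\ \|e\|=1}\Big\{\|\nabla^2\mathcal ML(w)e\|^2+\frac{\lambda^2}n\operatorname{Var}\big(\nabla^2L(w+Z)e\big)\Big\},\tag{3}$$
where $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. One inequality follows by taking difference quotients, and the other by integrating along segments.

Thus $A_{d,n}(\lambda,s)$ is nondecreasing in $n$ and nonincreasing in $s$. It is at least $1$, as one sees from $L=\cos(\omega w_1)$ with $\omega\to0$ and $\beta_n(L)\le\beta(L)$.

**Lemma A.1 (Adding variance).** *For $s\ge0$ and $t>0$,*
$$\beta(G_{s+t}L)\le\beta(\mathcal ML)+\frac{\lambda\sqrt{d/2}}t\,\beta(G_sL).$$
*Consequently, $A_{d,\infty}(\lambda,s+t)\le1+t^{-1}\sqrt d\,A_{d,\infty}(\lambda,s)$.*

*Proof.* We have
$$\|\partial_tp_t\|_1=\frac{\mathbb E\big|\|Z\|^2-d\big|}{2t}\le\frac{\sqrt{d/2}}t,$$
so $\|p_t-p_{t+1}\|_1\le\sqrt{d/2}/t$. Apply this to the identity $G_{s+t}L=G_{s+t}\mathcal ML+\lambda(G_t-G_{t+1})G_sL$. $\square$

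### A.1 Two constructions

Write $w=(w_1,\tilde w)$ with $\tilde w\in\mathbb R^D$ and $D=d-1$. Set
$$\delta=D^{-1/4},\quad \ell_+=\max(\ell,0),\quad \nu_0=\ell_++i\pi,\quad \nu=\nu_0+\delta^2,\quad a=2\nu\delta^4,$$
and define
$$f(w)=\exp\Big(i\delta w_1-\frac a2\|\tilde w\|^2\Big),\qquad W=\operatorname{Re}f,\qquad B=\beta(W).$$
The function $W$ is bounded and regular.

**Lemma A.2 (Wave packet).** *We have $\delta^2\le B\le C\delta^2$. For all $s\ge0$ and $n\le\infty$,*
$$\beta(G_sW)\ge e^{-\ell_+s}B-Cs\delta^4,\qquad \beta_n(W)\le(1-2\lambda)_+B+C\delta^4+\frac{C\delta^3}{\sqrt n}.\tag{4}$$
*Moreover,*
$$G_sf=c_s\exp\Big(i\delta w_1-\frac{a_s}2\|\tilde w\|^2\Big),\qquad c_s=e^{-\delta^2s/2}(1+as)^{-D/2},\qquad a_s=\frac a{1+as}.\tag{5}$$
*If $\lambda=1/2$, then $|a_s|\le|a|$ and*
$$\exp\Big(-\tfrac32\delta^2s-|\nu|^2s^2/D\Big)\le|c_s|\le1.\tag{6}$$

*Proof.* Let $Q=\delta^6\|\tilde w\|^2$ and $m=(i\delta,-a\tilde w)$, and let $P$ be the projection onto the last $D$ coordinates. Then
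$$|f|\le e^{-Q},\qquad \|m\|^2=\delta^2(1+4|\nu|^2Q),\qquad \nabla f=fm,\qquad \nabla^2f=f(mm^\top-aP).$$
Hence $\|\nabla f\|\le C\delta(1+Q)e^{-Q}$ and $\|\nabla^2f\|\le C\delta^2(1+Q)e^{-Q}$. Since $\partial_1^2W(0)=-\delta^2$, the bounds on $B$ follow.

For a real unit vector $e$,
$$\partial_e\nabla^2f=f\big[(m^\top e)(mm^\top-aP)-a(Pe\,m^\top+m\,e^\top P)\big].$$
Because $|a|\sqrt D=2|\nu|\delta^2$, its Frobenius norm is at most
$$|f|\big(\|m\|^3+|a|(\sqrt D+2)\|m\|\big)\le C\delta^3.$$
The Gaussian Poincaré inequality, $\operatorname{Var}H(Z)\le\mathbb E\|\nabla H(Z)\|_F^2$, gives
$$\operatorname{Var}\big(\nabla^2W(w+Z)e\big)\le C\delta^6.\tag{7}$$

Taking the trace of $\nabla^2f$ shows that
$$(\tfrac12\Delta+\nu_0)f=\delta^2R,\qquad R=(2\nu^2Q-\tfrac32)f.$$
We have $\|\nabla Q\|=2\delta^3\sqrt Q$ and $\|\nabla^2Q\|=2\delta^6$, so the product rule gives $\|\nabla^2R\|\le C\delta^2$ everywhere. Differentiating $e^{\nu_0t}G_tf$ in $t$ and integrating yields
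$$G_sf-e^{-\nu_0s}f=\delta^2\int_0^se^{-\nu_0(s-t)}G_tR\,dt.$$
Since $\operatorname{Re}\nu_0\ge0$, the Hessian of the right side has norm at most $Cs\delta^4$.

The function $\operatorname{Re}(e^{-\nu_0s}f)$ is $e^{-\ell_+s}$ times a translate of $W$ in the first coordinate. This proves the first bound in (4). At $s=1$, the identity $1-\lambda+\lambda e^{-\nu_0}=(1-2\lambda)_+$ gives
$$\beta(\mathcal MW)\le(1-2\lambda)_+B+C\delta^4.$$
Together with (3) and (7), this proves the second bound.

Formula (5) is a Gaussian integral. We have $|1+as|\ge1$ and
$$\log|1+as|^2\le2s\operatorname{Re}a+s^2|a|^2.$$
At $\lambda=1/2$, $\operatorname{Re}a=2\delta^2/D$, and (6) follows. $\square$

For $\lambda>1/2$, we obtain a much larger gain by prescribing the mixed objective and solving for the loss.

**Lemma A.3 (Exponential example).** *Let $r>1$ and $d\ge4$. Set $k=d/2$, $b=1-ik/\pi$ and $f_b(w)=e^{-\|w\|^2/(2b)}$. Then $|f_b|\le1$, $\|\nabla f_b\|\le1$ and $\|\nabla^2f_b\|\le2$. There is a complex Schwartz function $F$ with $(I+rG_1)F=f_b$ such that, for all $s\ge0$,*
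$$|\partial_1^2G_sF(0)|\ge c\,d^{-1/2}\rho^dr^{-s}-C.$$

*Proof.* With $t=\|w\|/|b|$, we have $|f_b|=e^{-t^2/2}$. The gradient and Hessian have norms at most $te^{-t^2/2}$ and $(1+t^2)e^{-t^2/2}$. This proves the first claims.

In the Fourier variable $\xi$, write $u=\|\xi\|^2/2$. Then $\hat f_b=(2\pi b)^ke^{-bu}$. Define $F$ by $\hat F=\hat f_b/(1+re^{-u})$, which is a radial Schwartz function. Radial symmetry gives $\partial_1^2G_sF(0)=d^{-1}\Delta G_sF(0)$. Fourier inversion in polar coordinates therefore gives
$$-\partial_1^2G_sF(0)=\frac{b^k}{\Gamma(k+1)}\int_0^\infty\frac{u^ke^{-(b+s)u}}{1+re^{-u}}\,du.\tag{8}$$

We move the path of integration to the positive imaginary axis. To justify this, integrate around the square with opposite corners $0$ and $2\pi N(1+i)$, for integers $N\to\infty$. On its top and right sides, the denominator has modulus at least $1/2$ for large $N$. The numerator decays exponentially there, since $\operatorname{Re}(bu)=\operatorname{Re}u+(k/\pi)\operatorname{Im}u$.

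On the imaginary axis, the denominator has modulus at least $r-1$. Also, $(k/\pi)^k\le|b|^k\le C(k/\pi)^k$. This axis therefore contributes to (8) at most
$$\frac{|b|^k(\pi/k)^{k+1}}{r-1}\le C.$$

The poles crossed are $u_j=\ell+(2j+1)\pi i$ for $j\ge0$. The derivative of the denominator equals $1$ at each of them, so the residues have moduli
$$|u_j|^kr^{-1-s}e^{-k(2j+1)}.$$
Since $|u_j|\le(2j+1)|u_0|$ and $k\ge2$, the sum over $j\ge1$, divided by the term $j=0$, is at most
$$\sum_{j\ge1}\big((2j+1)e^{-2j}\big)^2<\tfrac12.$$
The total contribution of the residues to (8) thus has modulus at least
$$\pi\,\frac{k^ke^{-k}}{\Gamma(k+1)}\Big(\frac{|u_0|}\pi\Big)^kr^{-1-s}.$$
Finally, $(|u_0|/\pi)^k=\rho^d$, and Stirling's formula gives $k^ke^{-k}/\Gamma(k+1)\ge cd^{-1/2}$. $\square$

### A.2 Complex variances

For $z=x+iy$ with $x>0$, let $G_z$ be convolution with
$$p_z(w)=(2\pi z)^{-d/2}e^{-\|w\|^2/(2z)}.$$
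Its Fourier transform is $e^{-zu}$, and
$$|p_z|=(|z|/x)^{d/2}\,p_{|z|^2/x}.\tag{9}$$
Let $N(z)$ be the least constant such that $\|G_z\partial_e^2h\|_\infty\le N(z)\beta(h)$ for all real regular $h$ and unit vectors $e$. By (9), $N(z)\le(|z|/x)^{d/2}$. Away from the real axis, this improves by a factor of $d$.

**Lemma A.4.** *Let $0<\theta_1\le\theta_2<\pi/2$. There is a constant $C'$, depending only on $\theta_1$ and $\theta_2$, such that $N(z)\le C'd^{-1}(|z|/x)^{d/2}$ whenever $\arg z\in[\theta_1,\theta_2]$.*

*Proof.* By translation, rotation and scaling, it suffices to bound $G_z\partial_1^2h(0)$ when $\beta(h)\le1$. The function
$$U(\zeta)=\zeta^2\,G_{\zeta^2}\partial_1^2h(0)$$
is holomorphic on $|\arg\zeta|<\pi/4$. For real $\zeta>0$, Gaussian integration by parts gives $U(\zeta)=\mathbb E[(Z_1^2-1)h(\zeta Z)]$. Hence $U'(0+)=0$ and
$$U''(\zeta)=\int\Big(\frac{w_1^2}{\zeta^2}-1\Big)\frac{w^\top\nabla^2h(w)\,w}{\zeta^2}\,p_{\zeta^2}(w)\,dw.$$
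Both sides are holomorphic, so this identity holds throughout the sector. By (9) and $\mathbb E[(Z_1^2+1)\|Z\|^2]=2d+2$,
$$|U''(\zeta)|\le4d\,\big(\cos(2\arg\zeta)\big)^{-d/2-2}.$$
For real $t>0$ we have $|U(t)|\le t^2$, and the last bound gives $|U'(t)|\le4dt$.

Write $z=t^2e^{i\theta}$. Taylor's formula with integral remainder, along the circular arc from $t$ to $te^{i\theta/2}$, gives
$$|G_z\partial_1^2h(0)|\le1+4d+\frac{d}{\cos^2\theta_2}\int_0^\theta(\theta-\vartheta)(\cos\vartheta)^{-d/2}\,d\vartheta.$$
The function $-\log\cos$ is convex and vanishes at $0$. Therefore, for $0\le\vartheta\le\theta$,
$$(\cos\vartheta)^{-d/2}\le(\cos\theta)^{-d/2}e^{-c'd(\theta-\vartheta)},\qquad c'=\frac{-\log\cos\theta_1}{2\theta_1}>0.$$
The integral is thus at most $(c'd)^{-2}(\cos\theta)^{-d/2}$. The term $1+4d$ is absorbed because $(\cos\theta_1)^{-d/2}$ grows exponentially. $\square$

**Lemma A.5 (Contour bound).** *Let $\lambda\ge1/2$ and $s\ge0$. Let $\mathcal C$ be a polygonal path that starts vertically from $s+\frac12$, stays in the open first quadrant thereafter, and ends with a ray that is vertical or has slope greater than $\ell/\pi$. Then*
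$$(1-\lambda)A_{d,\infty}(\lambda,s)\le1+\int_{\mathcal C}\frac{r^{x-s}N(z)}{|\sin\pi(z-s)|}\,|dz|.\tag{10}$$

*Proof.* We first show that, for every $u\ge0$,
$$\operatorname{Im}\int_{\mathcal C}\frac{r^{z-s}e^{-zu}}{\sin\pi(z-s)}\,dz=e^{-su}\frac{re^{-u}}{1+re^{-u}}.\tag{11}$$
On the vertical ray $z=s+\frac12+iy$, the denominator is $\cosh\pi y$. For this path, (11) follows from the classical integral
$$\int_0^\infty\frac{\cos(ty)}{\cosh\pi y}\,dy=\frac1{2\cosh(t/2)}$$
at $t=\ell-u$. The integrand in (11) is holomorphic in the open first quadrant and is $O(e^{\ell x-\pi y})$ for $y\ge1$. Its integral over a horizontal segment joining the vertical ray to $\mathcal C$ therefore tends to zero as the height grows. Cauchy's theorem gives (11).

Now define
$$K(w)=\operatorname{Im}\int_{\mathcal C}\frac{r^{z-s}p_z(w)}{\sin\pi(z-s)}\,dz.$$
This integral converges in $L^1$, because along the final ray $\|p_z\|_1$ grows at most polynomially and the remaining factor decays exponentially. Since $p_z$ is even, its Fourier transform commutes with taking imaginary parts, so $\hat K$ is given by (11). Comparing Fourier transforms gives the identity of convolution operators
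$$(1-\lambda)G_s=(G_s-K*)\,\mathcal M.$$
Apply it to the bounded function $\partial_e^2L$, and use the definition of $N(z)$ with $h=\mathcal ML$. Taking the supremum over $w$ and $e$ proves (10). $\square$

To estimate (10), set
$$\psi(v)=\tfrac14\log(1+v^2),\qquad \Phi(x,y)=\ell x-\pi y+d\,\psi(y/x).$$
For $v\ge0$ we have $\psi(v)\le v^2/4$, $\psi'(v)\le1/4$ and $\psi''(v)\le1/2$. For fixed $y>0$, the function $\Phi$ is convex in $x>0$, because
$$\partial_x^2\log(1+y^2/x^2)=\frac{2(y^2-x^2)}{(x^2+y^2)^2}+\frac2{x^2}>0.$$

On each path used below, every point has either $x=s+\frac12$ or $y\ge c$. In both cases $|\sin\pi(z-s)|\ge ce^{\pi y}$. The integrand in (10) is therefore at most
$$Ce^{\Phi(x,y)-\ell s},\tag{12}$$
with an additional factor $d^{-1}$ wherever Lemma A.4 applies.

## Appendix B: Proof of Theorem 1

**Case $\lambda<1/2$.** The triangle inequality gives
$$\beta(\mathcal ML)\ge(1-\lambda)\beta(L)-\lambda\beta(G_1L)\ge(1-2\lambda)\beta(L).$$
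This proves the upper bound. For the lower bound, (4) and $B\ge\delta^2$ give
$$\frac{\beta(G_sW)}{\beta_n(W)}\ge\frac{1-O(\delta^2)}{1-2\lambda+O(\delta)}\tag{13}$$
uniformly in $n\le\infty$.

**Case $\lambda=1/2$.** For every integer $j\ge1$,
$$L=2\sum_{i=0}^{j-1}(-G_1)^i\mathcal ML+(-G_1)^jL.$$
Take $j=\lceil\sqrt{d/2}\rceil$ and apply Lemma A.1 with $s=0$ and $t=j$. This gives
$$\beta(L)\le(2j+1)\beta(\mathcal ML)+\tfrac12\beta(L),$$
so $A_{d,\infty}(\frac12,s)\le4j+2$. In the other direction, (4) gives $\beta(G_sW)\ge\delta^2/2$ for large $d$, and $\beta(\mathcal MW)\le C\delta^4$. The ratio is at least $c\sqrt d$.

**Case $\lambda>1/2$: lower bound.** Take $F$ from Lemma A.3 and let $L=\operatorname{Re}(e^{i\theta}F)$, where $\theta$ makes $e^{i\theta}\partial_1^2G_sF(0)$ real. Then $\beta(\mathcal ML)\le2$. Hence, for all $s\ge0$,
$$A_{d,\infty}(\lambda,s)\ge c\,d^{-1/2}\rho^dr^{-s}-C.\tag{14}$$

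**Case $\lambda>1/2$: upper bound.** Put
$$v_0=\ell/\pi,\qquad v_\pm=v_0\pm d^{-1/2},\qquad x_*=d\,\psi'(v_0)/\pi.$$
Then $\psi(v_0)=\log\rho$. For large $d$, we have $v_0/2\le v_-<v_+\le2v_0$ and $x_*>1/2$. Let $\mathcal C_s$ be the path through the points
$$s+\tfrac12,\qquad s+\tfrac12+\tfrac i2v_-,\qquad \tfrac12(1+iv_-),\qquad x_*(1+iv_-),\qquad x_*(1+iv_+),$$
continued to infinity along the ray $y=v_+x$. It has five pieces.

On the last three pieces, $v=y/x$ satisfies $|v-v_0|\le d^{-1/2}$. Taylor's theorem gives
$$\begin{aligned}\Phi(x,y)-d\log\rho&=-\pi x(v-v_0)+d\big(\psi(v)-\psi(v_0)\big)\\&\le-\pi(x-x_*)(v-v_0)+\tfrac14\\&=-\frac{\pi|x-x_*|}{\sqrt d}+\tfrac14.\end{aligned}\tag{15}$$
The vertical piece at $x_*$ has length $O(\sqrt d)$. The integral of $e^\Phi$ over these three pieces is therefore at most $C\sqrt d\,\rho^d$. Lemma A.4 applies on all of them, so their contribution to (10) is at most
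$$C\,d^{-1/2}\rho^dr^{-s}.\tag{16}$$

Now take $s=0$. The second piece reduces to a point. The first has bounded length, and on it
$$e^\Phi\le Ce^{d\psi(v_-)}\le C\rho^de^{-\psi'(v_0)\sqrt d}.$$
Thus $A_{d,\infty}(\lambda,0)\le Cd^{-1/2}\rho^d$. Monotonicity in $s$ completes the proof. $\square$

## Appendix C: Proof of Theorem 2

Part 1 follows from (13), Theorem 1 and monotonicity in $n$.

For $\lambda\ge1/2$, (4) gives
$$A_{d,n}(\lambda,s)\ge\frac{e^{-\ell s}-O(\delta^2)}{C(\delta^2+\delta/\sqrt n)}=\Omega\big(\min\{\sqrt d,\ d^{1/4}\sqrt n\}\big).$$
This proves the lower bounds in parts 2 and 3. The upper bound in part 3 follows from Theorem 1.

It remains to prove the upper bound in part 2. Let $L$ be regular and fix a unit vector $e$. Put
$$\phi=\partial_eL,\qquad h=\nabla\phi,\qquad V=\frac{\sqrt n\,\beta_n(L)}\lambda.$$
By (3), $\|\mathcal Mh\|_\infty\le\beta_n(L)$, and $\operatorname{Var}h(w+Z)\le V^2$ for every $w$. Gaussian integration by parts gives
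$$\nabla^2G_1\phi(w)=\mathbb E\big[(h(w+Z)-G_1h(w))Z^\top\big].$$
By Cauchy–Schwarz, $\|\nabla^2G_1\phi\|\le V$ and $|\Delta G_1\phi|\le\sqrt d\,V$. Consequently, the function
$$\chi=G_2\phi-G_1\phi=\frac12\int_0^1G_t\Delta G_1\phi\,dt$$
satisfies $\|\chi\|_\infty\le\sqrt d\,V/2$ and $\beta(\chi)\le2V$.

Taylor expansion at $w\pm te'$, for unit vectors $e'$, gives Landau's inequality
$$\|\nabla\chi\|_\infty\le\frac{\|\chi\|_\infty}t+\frac{t\,\beta(\chi)}2\qquad(t>0).$$
Choosing $t=d^{1/4}/\sqrt2$ yields $\|\nabla\chi\|_\infty\le\sqrt2\,d^{1/4}V$.

Finally, $(I-\lambda G_1)\mathcal M=(1-\lambda)I-\lambda^2(G_2-G_1)$, so
$$(1-\lambda)h=(I-\lambda G_1)\mathcal Mh+\lambda^2\nabla\chi.$$
Taking norms and then the supremum over $e$, we obtain
$$(1-\lambda)\beta(L)\le\big(1+\lambda+\lambda\sqrt{2n}\,d^{1/4}\big)\beta_n(L)\le4d^{1/4}\sqrt n\,\beta_n(L).\qquad\square$$

## Appendix D: Proof of Theorem 3

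Since $A_{d,\infty}\ge1$, the second limit requires only an upper bound.

**Case $\lambda>1/2$.** Here $r^{s_d^*}=\rho^d$, so the first limit follows from (14).

For the second, use the path $\mathcal C_s$ of Appendix B with $s=s_d^*$. By (16), its last three pieces contribute $O(1)$ to (10). On the first piece,
$$\Phi-\ell s\le\frac\ell2+\frac{dv_0^2}{16s^2}\le C.$$
The second piece is horizontal and has length $O(d)$. We have $\Phi-\ell s\le C$ at its right endpoint by the last display, and at its left endpoint by (15). Convexity in $x$ extends this bound to the whole piece. Hence
$$A_{d,\infty}(\lambda,s_d^*)\le Cd.$$
Apply Lemma A.1 three times with $t=\eta s_d^*/3$, for which $\sqrt d/t=O(d^{-1/2})$. This gives
$$A_{d,\infty}\big(\lambda,(1+\eta)s_d^*\big)\le1+O(d^{-1/2}).$$

**Case $\lambda=1/2$.** By (5), $\beta(G_sW)\ge\delta^2|c_s|$, and by (4), $\beta(\mathcal MW)\le C\delta^4$. At $s=(1-\eta)s_d^*$, (6) therefore gives
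$$A_{d,\infty}(\tfrac12,s)\ge c\sqrt d\,\exp\Big(-\tfrac12(1-\eta)^2\log d-O(\sqrt{\log d})\Big)\to\infty.$$

For the upper bound, set
$$s=(1+\eta/2)s_d^*,\qquad T=\frac{\pi^2s^2}d=\tfrac12(1+\eta/2)^2\log d,\qquad y_0=\frac{2T}\pi.$$
Use the path through $s+\frac12$, $s+\frac12+iy_0$ and $d+iy_0$, continued vertically. We apply (12) with $\Phi\le-\pi y+dy^2/(4x^2)$.

- On the first piece, $\Phi\le-\pi y/2$, so the contribution is $O(1)$.
- On the second, $\Phi\le-2T+Ts^2/x^2$. Splitting at $x=s\sqrt T$ bounds the integral of $e^\Phi$ by $s\sqrt T\,e^{-T}+d\,e^{1-2T}=o(1)$.
- On the final ray, $\Phi$ starts below zero and $\partial_y\Phi\le-\pi+\frac14$, so the contribution is $O(1)$.

Thus $A_{d,\infty}(\frac12,s)=O(1)$. Lemma A.1 with $t=\eta s_d^*/2$ gives
$$A_{d,\infty}\big(\tfrac12,(1+\eta)s_d^*\big)\le1+O\big(1/\sqrt{\log d}\big).\qquad\square$$

## Appendix E: Proof of Theorem 4

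Take $\lambda=1/2$ in Lemma A.2, and let $C_0$ be an absolute constant with $\beta(\mathcal MW)\le C_0\delta^4$. Put $K_0=\max\{2C_0,8\}$ and $\kappa=K_0\delta^4$, and define
$$L(w)=\frac\kappa2\|w\|^2+1-W(w).$$
Then $L\ge0$, $L(0)=0$ and $\beta=\beta(L)\le C\delta^2$. In particular, $L(w)\le C\delta^2\|w\|^2$.

**Part 1.** Gaussian smoothing changes the quadratic term only by a constant. Hence $\mathcal ML$ is $\kappa/2$-strongly convex. Let $w^{\rm m}$ be its minimizer.

By (5) and the expansion $\frac D2\log(1+a)=\nu+O(\delta^4)$,
$$c_1=-e^{-3\delta^2/2}\big(1+O(\delta^4)\big).$$
Therefore
$$\|\nabla\mathcal ML(0)\|=\frac\delta2|\operatorname{Im}c_1|=O(\delta^5),$$
and strong convexity gives $\|w^{\rm m}\|=O(\delta)$.

The sampled gradient is unbiased for $\nabla\mathcal ML$ and has variance at most $\beta^2d$. Thus $e_t=\mathbb E\|w_t-w^{\rm m}\|^2$ satisfies
$$e_{t+1}\le(1-\kappa\gamma_t+\beta^2\gamma_t^2)e_t+\beta^2d\,\gamma_t^2.$$
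Fix $\varepsilon>0$. Since $\gamma_t\to0$, for all large $t$ this implies
$$e_{t+1}-\varepsilon\le(1-\kappa\gamma_t/2)(e_t-\varepsilon).$$
As $\sum_t\gamma_t=\infty$, we conclude that $e_t\to0$. Hence
$$\limsup_t\mathbb EL(w_t)\le C\delta^2\|w^{\rm m}\|^2\le C/d.$$

**Part 2.** Let $0\le s\le\sqrt d$. By (6), $\mu\le|c_s|\le1$ for an absolute constant $\mu>0$.

Consider $G_sL$ on the axis $\tilde w=0$. By (5), its gradient in $\tilde w$ and its mixed second derivatives vanish there. Its Hessian in $\tilde w$ is at least $(\kappa-|a|)I$. This is positive definite because $|a|\le2\sqrt{\pi^2+1}\,\delta^4<8\delta^4$.

In the variable $\theta=\delta w_1$, the restriction of $G_sL$ to the axis is, up to a constant,
$$J(\theta)=\tfrac12K_0\delta^2\theta^2-|c_s|\cos(\theta+\arg c_s).$$
Consider the points $\theta_j=2\pi j-\arg c_s$, for integers $j$, that lie in
$$\Big[\frac{\mu}{8K_0\delta^2},\ \frac{\mu}{4K_0\delta^2}\Big].$$
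There are at least $c\sqrt d$ of them.

For large $d$, we have $|K_0\delta^2\theta|\le\mu/2$ on each interval $[\theta_j-\pi/4,\theta_j+\pi/4]$. Since $|c_s|/\sqrt2>\mu/2$, the derivative $J'$ is negative at the left endpoint and positive at the right one. Also, $J''>0$ throughout the interval. Each interval therefore contains a local minimum of $G_sL$ with positive definite Hessian. At this point,
$$L\ge\tfrac12K_0\delta^2\theta^2\ge c\sqrt d.\qquad\square$$

## Appendix F: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* With $\sigma=1$ we have $\tau=\lambda$.

If $\lambda=1/2$, then (1) and (2) give $\beta(G_1L)\le\alpha<\beta/2$. Hence $\beta(\mathcal ML)\ge\beta/4$, which proves the first claim.

If $\lambda\ge3/4$, then $2\lambda^2\ell\ge\frac98\log3>1$. We can therefore choose $\omega$ with $1/\lambda<\omega<\sqrt{2\ell}$. Apply Lemma A.3 in dimension $d-1$, with $r$ replaced by $re^{-\omega^2/2}>1$, and set
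$$L(w)=\operatorname{Re}\big(e^{i\omega w_1}F(\tilde w)\big).$$
Then $\mathcal ML=(1-\lambda)\operatorname{Re}(e^{i\omega w_1}f_b(\tilde w))$, so $\beta(\mathcal ML)\le C$. At $s=\lambda^2$, choosing $w_1$ to align the phase gives
$$\beta(G_sL)\ge e^{-s\omega^2/2}|\partial_1^2G_sF(0)|,$$
which grows exponentially in $d$.

The function $\partial_1L$ is $\omega$ times a translate of $L$. Hence $\beta(L)\ge\omega\alpha(L)>\alpha(L)/\lambda$. Adding a linear term $tw_1$ changes no smoothness constant, while the Lipschitz constant varies continuously in $t$ and tends to infinity. For some $t$, both inequalities in (2) therefore hold. $\square$

*Proof of Proposition 2.* Let $R_t$ be convolution with the law of $\sqrt{tE}\,Z$. Its Fourier multiplier is $1/(1+tu)$. Multiplying the multipliers shows that
$$(I-\lambda R_{1-\lambda})\big((1-\lambda)I+\lambda R_1\big)=(1-\lambda)I.$$
Since $R_{1-\lambda}$ averages translates, it does not increase $\beta(\cdot)$. Hence $(1-\lambda)\beta(L)\le(1+\lambda)\beta(L^{\rm m})$. $\square$
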